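# Bounded Memory Forces Multi-Head Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention can be evaluated in one pass over its context, with a state whose size does not depend on the context length. We prove a converse, with no symmetry assumption. Consider a layer that maps the empirical measure of its tokens to a point in the affine hull of their values in $\mathbb R^d$. Suppose that recurrent networks with fewer than $(h+1)d-\binom h2$ state variables approximate it arbitrarily well on long contexts. If the layer is analytic and $d\ge 4h$, then it is exactly a gated combination of $h$ attention heads. If it is only Lipschitz in the Wasserstein distance, the same holds on almost every hyperplane of values, which covers layer-normalized inputs. The threshold is sharp for every $h<d$. As applications, we show that such layers are gated linear attention when one state serves all queries, and that translation equivariance leaves only combinations of exponential, rotary and polynomial heads.

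## 1 Introduction

Attention (Bahdanau et al., 2014; Vaswani et al., 2017) is usually introduced by a formula. Vuckovic, Baratin and Tachet des Combes (2020) asked what kind of mathematical object this formula defines. They represented a context by a probability measure $\mu$, and attention by a Boltzmann–Gibbs reweighting of $\mu$ followed by a moment projection. They also showed that the resulting map is Wasserstein-Lipschitz on compact sets.

That theory derives properties from the formula, but it does not say why the formula should be used. Convolution has such a justification, since linearity and translation equivariance force it. For attention, Lipschitz continuity is far from enough: there are many nonlinear ways to average a set of vectors continuously.

**Objective and Contributions.** We show that the missing property is computational. For a fixed query, attention can be accumulated token by token in $d+1$ registers, which is the basis of its long-context implementations (Milakov and Gimelshein, 2018; Dao et al., 2022). For an otherwise unspecified regular averaging layer $\Phi$, we prove an implication of the form

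$$
\operatorname{mem}(\Phi)<(h+1)d-\binom h2
\quad\Longrightarrow\quad
\Phi(\mu)=\sum_{j=1}^h\gamma_j(\mu)\,\frac{\int G_j\,v\,d\mu}{\int G_j\,d\mu}.
$$

The hypotheses mention no scores, weights or heads. In detail:

1. We identify the memory of a layer with the number of moments on which it depends (Proposition 5).
2. We prove the implication for Lipschitz layers over almost every hyperplane (Theorem 8).
3. We prove it for analytic layers on all contexts, with one fixed set of heads (Theorem 9). This classifies analytic averaging layers up to a memory of about $7d^2/32$.
4. We show that the threshold cannot be raised by one, and that analyticity cannot be weakened to smoothness (Propositions 10 and 11).

Sections 2 and 3 define layers and their memory. Section 4 contains the main theorems, and Section 5 their sharpness. Applications are in Section 6 and earlier work is discussed in Section 7. The longer proofs are in the appendices.

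## 2 Preliminaries

### 2.1 Layers on Measures

A token is a key–value pair $x=(k,v)\in E:=\mathbb R^{d_k}\times\mathbb R^d$, where $d_k\ge0$ and $d\ge2$. Positions may be included in the keys. A context $X=(x_1,\dots,x_N)$ is represented by $m(X)=\frac1N\sum_i\delta_{x_i}$. All measures have compact support, $\mu(f):=\int f\,d\mu$, and $\mathbb W_1$ is the 1-Wasserstein distance. The query is fixed, except in Section 6.2.

A **flat** is an affine subspace $A\subset\mathbb R^d$. A measure **lies over** $A$ if it is supported in $\mathbb R^{d_k}\times A$. We write $\mathrm{Aff}$ for the $(d+1)$-dimensional space of affine functions of $v$. For function spaces $\mathcal U$ and $\mathcal V$, the span of all products is denoted $\mathcal U\cdot\mathcal V$.

**Definition 1 (Layer).** A layer is a map $\Phi$ from probability measures on $E$ to a Euclidean space that is $\mathbb W_1$-continuous on $\mathcal P(K)$ for each closed ball $K$. We extend it to nonzero positive measures by $\Phi(\mu):=\Phi(\mu/\mu(E))$. A layer is:

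- **averaging** if it takes values in $\mathbb R^d$ and $\Phi(\mu)\in A$ whenever $\mu$ lies over a flat $A$;
- **Lipschitz** if it is $\mathbb W_1$-Lipschitz on each $\mathcal P(K)$;
- **analytic** if, for each $N$, the map $(\lambda,x_1,\dots,x_N)\mapsto\Phi(\sum_i\lambda_i\delta_{x_i})$ extends real-analytically near every point of $(\mathbb R_{\ge0}^N\setminus\{0\})\times E^N$.

Averaging means that if all values agree on a linear feature, then the output agrees with them. It is weaker than requiring the output to lie in the convex hull of the values. Layers built from token averages, softmax and analytic activations such as GELU or SiLU are analytic.

### 2.2 Gated Attention

For a positive potential $G$, the attention head of Vuckovic et al. (2020) outputs $\operatorname{Att}_G(\mu)=\mu(Gv)/\mu(G)$.

**Definition 2 (Heads and Gates).** A layer **has $h$ heads over** a flat $A$ if there are continuous functions $w_1,\dots,w_h$ on $\mathbb R^{d_k}\times A$ such that, for every $\mu$ over $A$, some real numbers $c_j(\mu)$ satisfy

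$$
\Phi(\mu)=\sum_{j=1}^h c_j(\mu)\,\mu(w_jv),\qquad \sum_{j=1}^h c_j(\mu)\,\mu(w_j)=1. \tag{1}
$$

We call the $w_j$ heads and the $c_j$ gates.

The heads do not depend on the context. They share their values, and the gates may be negative, as in differential attention (Ye et al., 2024). On bounded inputs the heads can be taken positive.

**Lemma 3.** If (1) holds and $K\subset\mathbb R^{d_k}\times A$ is compact, then there are continuous $G_1,\dots,G_h>0$ on $K$ such that $\Phi=\sum_j\gamma_j\operatorname{Att}_{G_j}$ on $\mathcal P(K)$, with $\sum_j\gamma_j(\mu)=1$.

*Proof.* By (1), the compact convex set $\{(\mu(w_j))_j:\mu\in\mathcal P(K)\}$ avoids the origin. By separation, some element of $\operatorname{span}(w_j)$ is positive on $K$. Positivity is an open condition, so the span is generated by $h$ positive functions $G_j$. Write $\sum c_jw_j=\sum c_j'G_j$ and set $\gamma_j=c_j'\mu(G_j)$. ∎

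## 3 Modelling Memory

A **one-pass algorithm** of length $N$ on a ball $K$ consists of a state space $S$, an initial state $s_0$, updates $s_t=u_t(s_{t-1},x_t)$, and a readout of $s_N$. It has accuracy $\varepsilon$ if its output is within $\varepsilon$ of $\Phi(m(X))$ for every $X\in K^N$.

**Definition 4 (Memory).** The memory $\operatorname{mem}(\Phi)$ is the least $M$ with the following property. For every ball $K$ and every $\varepsilon>0$, there are algorithms of accuracy $\varepsilon$ and arbitrarily large length with $S=\mathbb R^M$ and continuous updates. If there is no such $M$, the memory is infinite.

The algorithm may depend on $K$, $\varepsilon$ and $N$. Its state may depend on the order of the tokens, and its readout is arbitrary.

For positive measures of equal mass, write $\alpha\sim\beta$ if $\Phi(\alpha+\rho)=\Phi(\beta+\rho)$ for every nonzero positive $\rho$.

**Proposition 5.** Let $\Phi$ be a layer.

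(a) If $\operatorname{mem}(\Phi)=M<\infty$, there are tokens $z_0,\dots,z_M$ and a continuous map $F=(f_0,\dots,f_M)$ with $f_i(z_j)=\mathbf 1_{i=j}$ and $\sum_i f_i=1$, such that

$$\alpha\sim\beta\iff\alpha(F)=\beta(F).$$

In particular, $\Phi(\mu)=g(\mu(F))$ for some $g$. Conversely, a layer determined by the moments of $M$ continuous functions has memory at most $M$.

(b) Let $S_{K,\varepsilon,N}$ be a smallest finite state space that achieves accuracy $\varepsilon$ with arbitrary updates. Then

$$\operatorname{mem}(\Phi)=\sup_{K,\varepsilon}\ \liminf_{N\to\infty}\frac{\log|S_{K,\varepsilon,N}|}{\log N}.$$

The proof is in Appendix A. Part (b) shows that the memory is not an artifact of real arithmetic: one register corresponds to $\log_2N$ bits. We call $\mathcal F:=\operatorname{span}(f_0,\dots,f_M)$ the **feature space** of $\Phi$. It contains the constants and has dimension $M+1$.

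## 4 Structural Analysis of Averaging Layers

Proposition 5 leaves $F$ and $g$ unspecified. We now show that the averaging property forces $\mathcal F$ to contain products of heads with affine functions. Set

$$T(d,h):=(h+1)d-\binom h2,$$

so that $T(d,1)=2d$ and $T(d,2)=3d-1$.

### 4.1 Heads as Normal Derivatives

We work on $\mathbb R^{d_k}\times\mathbb R^n$ with $n\ge2$, since we will later restrict to flats of dimension $n\le d$. Write a point as $(y,t)$, where $t=v_n$. Let $\mathcal A$ be the $n$-dimensional space of affine functions of $v_1,\dots,v_{n-1}$. Each $a\in\mathcal A$ defines a hyperplane $H_a=\{t=a\}$ and a lift $\iota_a(y)=(y,a(y))$. "Almost every hyperplane" refers to Lebesgue measure on $\mathcal A$.

**Lemma 6.** If $\mathcal U$ is a space of continuous functions of $y$ with $\dim\mathcal U\ge j$, then $\dim(\mathcal U\cdot\mathcal A)\ge jn-\binom j2$.

*Proof.* We may assume $\dim\mathcal U=j$. The module generated by $\mathcal U$ over $R=\mathbb R[v_1,\dots,v_{n-1}]$ is finitely generated. It is torsion-free, because a nonzero polynomial is nonzero on a dense set. It therefore embeds in some $R^l$.

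Order the monomials of $R^l$ lexicographically, and choose a basis of $\mathcal U$ with distinct leading monomials $m_1,\dots,m_j$. Every element of $m_i\cdot\{1,v_1,\dots,v_{n-1}\}$ is a leading monomial of $\mathcal U\cdot\mathcal A$. Two of these $j$ sets share at most one element, since a nonzero vector is a difference of two vertices of a simplex in at most one way. Their union thus has at least $jn-\binom j2$ elements. ∎

Let $\mathcal G$ be a finite-dimensional space of locally Lipschitz functions containing the constants. Define

$$\mathcal K_a=\{f\in\mathcal G:f\circ\iota_a=0\},\qquad \mathcal R_a=\{f\circ\iota_a:f\in\mathcal G\}.$$

Call $a$ **regular** if both of the following hold:

- The set $Z_a$ of those $y$ at which $\partial_tf(\iota_ay)$ exists for all $f\in\mathcal G$ has full measure.
- The point $a$ is a Lebesgue density point of $\{a':\dim\mathcal R_{a'}=\dim\mathcal R_a\}$.

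**Proposition 7.** Almost every $a$ is regular. For regular $a$ and $f\in\mathcal K_a$, the function $(\partial_tf)\circ\iota_a$ agrees on $Z_a$ with a continuous function $w_f$. The space $\mathcal N_a=\{w_f:f\in\mathcal K_a\}$ satisfies $\mathcal N_a\cdot\mathcal A\subset\mathcal R_a$. Consequently,

$$\dim\mathcal N_a\ge j\quad\Longrightarrow\quad\dim\mathcal G\ge j(n+1)-\binom j2. \tag{2}$$

See Appendix B for the proof. Since $(h+1)(d+1)-\binom{h+1}2=T(d,h)+1$, the choice $\mathcal G=\mathcal F$ gives

$$\operatorname{mem}(\Phi)<T(d,h)\quad\Longrightarrow\quad\dim\mathcal N_a\le h\ \text{ for every regular }a. \tag{3}$$

### 4.2 Lipschitz Layers

**Theorem 8.** Let $1\le h<d$, and let $\Phi$ be a Lipschitz averaging layer with $\operatorname{mem}(\Phi)<T(d,h)$. Then $\Phi$ has $h$ heads over almost every hyperplane.

*Proof Sketch.* Tilt a context from $H_a$ to $H_{a+\varepsilon b}$. By the averaging property, the output leaves $H_a$ at rate $b(\Phi(\mu))$. The moments can register this departure only through the numbers $\mu(wb)$ with $w\in\mathcal N_a$. Hence $b(\Phi(\mu))$ is a linear combination of these numbers, which is (1). The full proof is in Appendix B. ∎

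### 4.3 Analytic Layers

In Theorem 8 the heads may depend on the hyperplane, and contexts of full rank are not covered. Our main result removes both restrictions.

**Theorem 9.** Let $h\ge1$ and $d\ge4h$, and let $\Phi$ be an analytic averaging layer with $\operatorname{mem}(\Phi)<T(d,h)$. Then there is a space $\mathcal H$ of analytic functions on $E$ with

$$\dim\mathcal H\le h,\qquad \mathcal H\cdot\mathrm{Aff}\subset\mathcal F,$$

such that (1) holds for **every** context, with $(w_j)$ a basis of $\mathcal H$. The gates are analytic functions of $\mu(F)$.

*Proof Sketch.* Each finite context over a proper flat has a canonical head, obtained by differentiating $\Phi$ in the weight of an added token. These heads span a space $\mathcal H(A)$ for each proper flat $A$. Its dimension is monotone in $A$ and at most $h$, so it is the same for generic flats of two consecutive dimensions. This forces the space itself to be independent of the generic flat. We then continue (1) analytically to larger flats, one dimension at a time. The full proof is in Appendix C. ∎

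The description is exact. Suppose that an $(M+1)$-dimensional space of analytic functions contains $1$ and $\mathcal H\cdot\mathrm{Aff}$. For any normalized gates that are analytic in its moments, (1) defines an analytic averaging layer of memory at most $M$. Theorem 9 says that there are no others when $M<T(d,\lfloor d/4\rfloor)$ and $d\ge4$. Any memory not spent on heads can only influence the scalar gates.

## 5 Sharpness

**Proposition 10.** For each $1\le h<d$, there is an analytic Lipschitz averaging layer of memory $T(d,h)$ that does not have $h$ heads over any hyperplane $H_a$.

*Proof.* For a probability measure $\mu$, put $\bar v=\mu(v)$ and

$$\Phi(\mu)=\mu(\omega_\mu v),\qquad \omega_\mu(x)=1+\sum_{j\le h}\bar v_j(v_j-\bar v_j).$$

This layer is averaging because $\mu(\omega_\mu)=1$. It is a polynomial in the $d$ moments of the $v_i$ and the $hd-\binom h2$ moments of the $v_iv_j$ with $j\le h$. It is therefore analytic and Lipschitz, with memory at most $T(d,h)$.

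Choose tokens $x_0,\dots,x_h$ over $H_a$ whose first $h$ value coordinates are $0,e_1,\dots,e_h$. Their values are affinely independent. Suppose (1) holds over $H_a$, and let $\mu$ charge exactly these tokens. By uniqueness of barycentric coordinates, $(\omega_\mu(x_i))_i$ lies in the span of the $h$ vectors $(w_j(x_i))_i$.

As $\mu\to\delta_{x_0}$, this vector tends to $(1,\dots,1)$. As $\mu\to\delta_{x_j}$ with $j\ge1$, it tends to the indicator of $j$. These limits span $\mathbb R^{h+1}$, a contradiction. Theorem 8 now shows that the memory equals $T(d,h)$. ∎

**Proposition 11.** There is a Lipschitz averaging layer, given by a $C^\infty$ function of $d+1$ polynomial moments, that does not have one head over $\mathbb R^d$.

*Proof.* Let $p_0,\dots,p_d$ be the vertices of a simplex with centroid $\bar p$, and let $\phi(v)=\prod_i|v-p_i|^2$. Suppose that $(\mu_l(\phi),\mu_l(v))\to(0,\bar p)$. Since $\phi$ grows superlinearly, the laws of $v$ converge to the unique law on $\{p_i\}$ with mean $\bar p$, which is uniform. For large $l$ they charge a small neighbourhood of every $p_i$, so they do not lie in a hyperplane.

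Hence some neighbourhood $U$ of $(0,\bar p)$ is not reached by any context over a hyperplane. Take $\chi\in C_c^\infty(U)$ with $\chi(0,\bar p)=1$, and set

$$\Phi(\mu)=\mu(v)+\chi(\mu(\phi),\mu(v))\,e_1 .$$

This layer equals $\mu(v)$ over every hyperplane, so it is averaging. If it had the form $\mu(wv)/\mu(w)$, two-token contexts would force $w$ to be constant. But $\Phi(\mu)\ne\mu(v)$ when the values are uniform on $\{p_i\}$. ∎

Since $d+1<T(d,1)$, the hyperplanes in Theorem 8 and the analyticity in Theorem 9 are both needed.

## 6 Applications

### 6.1 Layer-Normalized Values

Layer normalization with nonzero gains $\eta_i$ and biases $\beta_i$ maps into the hyperplane $\sum_i(v_i-\beta_i)/\eta_i=0$. The map from $(\eta,\beta)$ to this hyperplane is a submersion, so it pulls null sets back to null sets. Theorem 8 and Lemma 3 give the following.

**Corollary 12.** Let $\Phi$ be as in Theorem 8. For almost every $(\eta,\beta)$, the restriction of $\Phi$ to layer-normalized values and keys in a fixed ball has the form $\sum_{j\le h}\gamma_j\operatorname{Att}_{G_j}$ with $G_j>0$.

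### 6.2 Recurrent Layers Are Linear Attention

Katharopoulos et al. (2020) showed that linear attention is a recurrent network whose state serves every query. The next result is a converse.

**Corollary 13.** Let $d\ge4h$ and $M<T(d,h)$. Let $(\Phi_q)_q$ be analytic averaging layers such that every finite tuple $(\Phi_{q_1},\dots,\Phi_{q_l})$ has memory at most $M$. Then there is one feature map $\varphi:E\to\mathbb R^h$ such that, for all $q$ and $\mu$,

$$\Phi_q(\mu)=\mu(v\varphi^\top)\,c(q,\mu)\qquad\text{for some }c(q,\mu)\in\mathbb R^h.$$

*Proof.* Measures that are equivalent for a tuple are equivalent for each of its members. So the feature space of the tuple contains theirs, and $\dim\sum_q\mathcal F_q\le M+1$. By Theorem 9, the space $\mathcal H=\sum_q\mathcal H_q$ satisfies $\mathcal H\cdot\mathrm{Aff}\subset\sum_q\mathcal F_q$. If $\dim\mathcal H>h$, then Lemma 6 with $n=d+1$ gives $M\ge T(d,h)$, which is false. Let the coordinates of $\varphi$ span $\mathcal H$. ∎

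### 6.3 Equivariant Heads

Symmetry was not needed to obtain attention, but it does determine the heads.

**Corollary 14.** In Theorem 9, suppose that translating all tokens by $(k_0,v_0)$ always translates the output by $v_0$. Then there are commuting real matrices $D_i$ such that the vector of heads is

$$\mathbf w(x)=\exp\Big(\sum_ix_iD_i\Big)\mathbf w(0).$$

If $\Phi$ also commutes with invertible linear maps of the values, then the heads depend only on the keys.

*Proof.* The construction of $\mathcal H$ in Appendix C commutes with these symmetries, so $\mathcal H$ is invariant under them. A finite-dimensional translation-invariant space of smooth functions is closed under differentiation. Thus $\partial_i\mathbf w=D_i\mathbf w$ with commuting $D_i$, which gives the formula.

Under the second hypothesis, $\mathcal H$ is invariant under $v\mapsto v_0+\varepsilon Bv$ for invertible $B$, and by closure for all $B$. Differentiating at $\varepsilon=0$ gives $\langle\nabla_vw(k,v_0),Bv\rangle\in\mathcal H$ for each $w\in\mathcal H$. If $\nabla_vw$ is nonzero anywhere, these functions span at least $d>h$ dimensions, which is impossible. ∎

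For $h=1$ this is dot-product softmax attention. In general, real eigenvalues give exponential scores, complex eigenvalues give the sinusoidal factors of rotary encodings (Su et al., 2021), and Jordan blocks give polynomial factors.

## 7 Related Work

The measure-theoretic model is due to Vuckovic et al. (2020). Later work in this model includes sharper regularity estimates (Castin et al., 2024) and universal approximation by deep Transformers (Furuya et al., 2025). Space bounds for streaming attention, such as those of Chen et al. (2026), start from the softmax formula and determine its memory. We start from the memory and determine the formula.

The closest earlier work we know is that of Pasteczka (2019), in the tradition of the Kolmogorov–Nagumo theorem. It treats scalar means computed exactly from an additive state. One sum and a counter characterize quasi-arithmetic means, and two sums, with further axioms, characterize Bajraktarević means. That paper also uses a Myhill relation like our $\sim$. For vector values, Billot et al. (2005) derive a single similarity-weighted average from the axiom that the output on a concatenation lies between the outputs on its two parts. Gated multi-head layers generally violate that axiom. We know of no earlier result that derives the number of heads from the memory.

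Proposition 5 is an analogue of the Darmois–Koopman–Pitman theorem (Koopman, 1936) and of the reduction of turnstile streaming to linear sketching (Li et al., 2014). Wagstaff et al. (2022) used the Borsuk–Ulam theorem for lower bounds on set representations. The lower bound in part (b) rests on a theorem of Wang (2024).

Lemma 6 is a standard leading-monomial estimate of Macaulay type. The dimension count in Proposition 7 is in the spirit of Green's (1989) hyperplane restriction theorem, and the threshold $2d$ resembles Huang's (1999) gap theorem for proper maps between balls. The description of translation-invariant spaces used in Corollary 14 is classical (Anselone and Korevaar, 1964).

## 8 Conclusion

Among analytic averaging layers, small memory forces gated multi-head attention, and the first layer that needs $h+1$ heads appears at exactly $(h+1)d-\binom h2$ registers when $d\ge4h$. For Lipschitz layers the same threshold holds over almost every hyperplane, for every $h<d$.

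These results concern deterministic algorithms whose memory stays bounded as the accuracy improves. They do not cover randomized approximation at fixed accuracy, or layers that depend explicitly on the context length. We do not know whether $d\ge4h$ is needed in Theorem 9.

## Appendix A: Proofs From Section 3

*Proof of Proposition 5.*

**Step 1: the relation is linear.** The equivalence relation $\sim$ is preserved by sums and positive scalings. By continuity of $\Phi$, it is also preserved by weak limits within a ball. If $\alpha+\gamma\sim\beta+\gamma$, then $l$ successive replacements give $l\alpha+\gamma\sim l\beta+\gamma$. Dividing by $l$ and letting $l\to\infty$ gives $\alpha\sim\beta$.

Hence $V=\{\alpha-\beta:\alpha\sim\beta\}$ is a linear space of signed measures of mass zero, and $\alpha-\beta\in V$ if and only if $\alpha\sim\beta$. It is closed under weak limits of sequences with bounded support and bounded total variation. To see this, pass to subsequential limits of the positive and negative parts.

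Let $M^*+1\le\infty$ be the dimension of the span of the Dirac measures modulo $V$. We show that both the memory and the exponent in (b) equal $M^*$.

**Step 2: features and upper bounds.** Suppose $M^*<\infty$, and choose a basis $\delta_{z_0},\dots,\delta_{z_{M^*}}$ modulo $V$. Define $F$ by

$$\delta_x-\sum_if_i(x)\delta_{z_i}\in V.$$

Then $f_i(z_j)=\mathbf 1_{i=j}$ and $\sum_if_i=1$.

If $F$ were unbounded on a ball, dividing this relation by $|F(x)|$ and taking a limit would give a nontrivial relation among the $\delta_{z_i}$. So $F$ is locally bounded. Its graph is closed by Step 1, so it is continuous. Approximation by finitely supported measures gives $\mu-\sum_i\mu(f_i)\delta_{z_i}\in V$ for every $\mu$. This proves the equivalence in (a), and letting $\rho\to0$ gives $\Phi=g(\mu(F))$.

A layer determined by $M$ continuous moments is computed exactly by accumulating $M$ sums. Since $f_0=1-\sum_{i\ge1}f_i$, we get $\operatorname{mem}(\Phi)\le M^*$.

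For finite state spaces, round $f_1,\dots,f_{M^*}$ to a fixed grid and add them exactly. This uses $O(N^{M^*})$ states. By compactness, $g$ is uniformly continuous on the moments of $\mathcal P(K)$, so a fine enough grid gives accuracy $\varepsilon$.

**Step 3: collisions.** For each $j$, consider an algorithm on the ball of radius $j$ with accuracy $j^{-2}$ and length $N_j\ge j^2$. Suppose that two prefixes $X_j,X_j'$ of length $n_j=\lfloor N_j/j\rfloor$ reach the same state. Suppose also that all these prefixes lie in one ball, with $m(X_j)\to\alpha$ and $m(X_j')\to\beta$. We claim that $\alpha\sim\beta$. The claim and its proof apply equally along a subsequence.

The layer ignores order. So replacing a block $X_j$ by $X_j'$ anywhere in a context of length $N_j$ changes $\Phi$ by at most $2j^{-2}$. Fix $t\in(0,1)$ and a probability measure $\nu$. Take $\lfloor tj\rfloor$ copies of $X_j$, and fill the remaining positions with points of $\operatorname{supp}\nu$ whose empirical measure tends to $\nu$. Replacing all the copies changes $\Phi$ by at most $2/j$. In the limit,

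$$\Phi(t\alpha+(1-t)\nu)=\Phi(t\beta+(1-t)\nu),$$

which proves the claim.

**Step 4: lower bounds.** Let $\delta_{z_0},\dots,\delta_{z_M}$ be independent modulo $V$, with $M\ge1$.

Suppose $\operatorname{mem}(\Phi)<M$, and take algorithms as in Step 3 with states in $\mathbb R^{M-1}$. For $\theta\in[0,1]^M$, form a prefix from $M$ blocks of length $L=\lfloor n_j/M\rfloor$, padded with copies of $z_0$. Token $l$ of block $i$ is

$$z_0+\min\{1,(L\theta_i-l+1)_+\}\,(z_i-z_0).$$

The resulting state is continuous in $\theta$. By the Borsuk–Ulam theorem, some $\theta^j\in\partial[0,1]^M$ gives the same state as $\mathbf 1-\theta^j$. Pass to a subsequence with $\theta^j\to\theta$. Step 3 gives

$$\sum_i(2\theta_i-1)(\delta_{z_i}-\delta_{z_0})\in V.$$

Some $\theta_i$ is $0$ or $1$, so this contradicts independence.

Now suppose that the exponent in (b) is less than $M$. We use Theorem 1.4 of Wang (2024): for $n\ge3(M+1)$, a deterministic read-once branching program that estimates all letter counts of words of length $n$ over $M+1$ letters, within $n/(3M)$, has width $\Omega(n/(M+1))^M$.

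By taking $N_j$ large, we obtain algorithms as in Step 3 with fewer states than this bound at $n=n_j$. Two prefixes over $\{z_0,\dots,z_M\}$ must then reach the same state while some letter frequency differs by at least $1/(3M)$. Step 3 again contradicts independence. ∎

## Appendix B: Proofs From Sections 4.1 and 4.2

*Proof of Proposition 7.* The derivatives $\partial_tf$ exist almost everywhere. Fubini's theorem, applied to the constant term of $a$, gives the first regularity condition for almost every $a$. The function $a\mapsto\dim\mathcal R_a$ is lower semicontinuous and takes finitely many values. The Lebesgue density theorem therefore gives the second condition.

Fix a regular $a$, let $r=\dim\mathcal R_a$, and let $F$ list a basis of $\mathcal G$. Since $Z_a$ is dense, there are $y_1,\dots,y_r\in Z_a$ such that the $F(\iota_ay_i)$ form a basis of $L_a:=\operatorname{span}_yF(\iota_ay)$. Write

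$$F(\iota_ay)=\sum_i\phi_i(y)F(\iota_ay_i),\qquad \phi_i\in\mathcal R_a.$$

Let $b\in\mathcal A$. Since $a$ is a density point, there are $\varepsilon_l\downarrow0$ and $b_l\to b$ such that $a_l=a+\varepsilon_lb_l$ satisfies $\dim\mathcal R_{a_l}=r$. For large $l$, the vectors $F(\iota_{a_l}y_i)$ are independent, so they form a basis of $L_{a_l}$. Hence

$$F(\iota_{a_l}y)=\sum_i\phi_{i,l}(y)F(\iota_{a_l}y_i),\qquad \phi_{i,l}(y)\to\phi_i(y).$$

The same identity holds with $F$ replaced by any $f\in\mathcal K_a$. Divide it by $\varepsilon_l$ and let $l\to\infty$. For $y\in Z_a$, this gives

$$b(y)\,\partial_tf(\iota_ay)=\sum_i\phi_i(y)\,b(y_i)\,\partial_tf(\iota_ay_i).$$

The right side belongs to $\mathcal R_a$. The case $b=1$ defines $w_f$, and the general case gives $\mathcal N_a\cdot\mathcal A\subset\mathcal R_a$. Finally,

$$\dim\mathcal G=\dim\mathcal K_a+\dim\mathcal R_a\ge\dim\mathcal N_a+\dim(\mathcal N_a\cdot\mathcal A),$$

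and Lemma 6 gives (2). ∎

**Lemma 15.** If $\Phi$ is Lipschitz with finite memory, then $F$ is locally Lipschitz. Moreover, for positive measures $\mu,\nu$ of mass at least $1/2$ on a ball $K$,

$$|\Phi(\mu)-\Phi(\nu)|\le C_K|\mu(F)-\nu(F)|. \tag{4}$$

*Proof.* Enlarge $K$ to contain the $z_i$, and put $\rho^\pm=\sum_i(\mu(f_i)-\nu(f_i))_\pm\delta_{z_i}$. Then $\mu+\rho^-\sim\nu+\rho^+$. Adding $\rho^\pm$ moves the normalized measure by at most $2\operatorname{diam}(K)\rho^\pm(E)$ in $\mathbb W_1$. This proves (4).

Suppose that $F$ is not Lipschitz on $K$. Choose $x_j,x_j'\in K$ with $|x_j-x_j'|/\lambda_j\to0$, where $\lambda_j=\|F(x_j)-F(x_j')\|_1$. Along a subsequence, the measures

$$\tau_j=\lambda_j^{-1}\sum_i\big(f_i(x_j)-f_i(x_j')\big)\delta_{z_i}$$

converge to some $\tau\neq0$ of mass zero. We have $\delta_{x_j}+\lambda_j\tau_j^-\sim\delta_{x_j'}+\lambda_j\tau_j^+$.

Fix a nonzero positive $\rho$ and an integer $l\ge1$, and set $s=1/(l\lambda_j)$. Starting from $\rho+s\delta_{x_j}+\tau_j^-$, replace $s\delta_{x_j}+\tau_j^-/l$ by $s\delta_{x_j'}+\tau_j^+/l$, and then move the mass $s$ back to $x_j$. The replacement does not change $\Phi$. The move changes it by at most $Cs|x_j-x_j'|$, where $C$ depends only on $\Phi$, $K$ and $\rho$.

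Repeat this $l$ times and let $l\to\infty$. We obtain

$$|\Phi(\rho+\tau_j^-)-\Phi(\rho+\tau_j^+)|\le C|x_j-x_j'|/\lambda_j.$$

Hence $\tau^+\sim\tau^-$, which contradicts $\tau(F)\ne0$. ∎

*Proof of Theorem 8.* By Lemma 15, Proposition 7 applies to $\mathcal G=\mathcal F$. Fix a regular $a$, and keep $L_a$ and $y_1,\dots,y_r$ from its proof. Identify $\lambda\in\mathbb R^{M+1}$ with $\langle\lambda,F\rangle\in\mathcal F$, so that $\mathcal K_a=L_a^\perp$. Let $\tilde w_1,\tilde w_2,\dots\in\mathcal N_a$ be the images of an orthonormal basis of $\mathcal K_a$.

Let $\mu$ be a finitely supported probability measure on $\iota_a(Z_a)$ that charges every $\iota_ay_i$. For $b\in\mathcal A$, let $\mu_\varepsilon$ be obtained by moving each atom $\iota_ay$ to $\iota_{a+\varepsilon b}y$. Then

$$\mu_\varepsilon(F)=\mu(F)+\varepsilon\xi+o(\varepsilon),\qquad \xi=\mu(b\,\partial_tF).$$

Split $\xi=\xi_0+\xi_1$ with $\xi_0\in L_a$ and $\xi_1\perp L_a$. Then $|\xi_1|^2=\sum_j\mu(b\tilde w_j)^2$. Also $\xi_0=\sigma(F)$ for a signed measure $\sigma$ on the points $\iota_ay_i$.

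For small $\varepsilon>0$, the measure $\nu_\varepsilon=\mu+\varepsilon\sigma$ is positive and lies over $H_a$. By (4),

$$|\Phi(\mu_\varepsilon)-\Phi(\nu_\varepsilon)|\le C_K\,\varepsilon|\xi_1|+o(\varepsilon).$$

Let $\ell=t-a\in\mathrm{Aff}$. The averaging property gives $\ell(\Phi(\nu_\varepsilon))=0$ and $\ell(\Phi(\mu_\varepsilon))=\varepsilon\,b(\Phi(\mu_\varepsilon))$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we find

$$|b(\Phi(\mu))|\le C\Big(\sum_j\mu(b\tilde w_j)^2\Big)^{1/2}. \tag{5}$$

For fixed $\Phi$ and $a$, the constant $C$ depends only on a ball containing $\operatorname{supp}\mu$ in its interior. Both sides of (5) are continuous in $\mu$. By density, (5) holds for every probability measure over $H_a$.

The linear functional $b\mapsto b(\Phi(\mu))$ therefore vanishes on the common kernel of the functionals $b\mapsto\mu(b\tilde w_j)$, so it is a linear combination of them. That is, some $w\in\mathcal N_a$ satisfies $b(\Phi(\mu))=\mu(wb)$ for all $b\in\mathcal A$. Every element of $\mathrm{Aff}$ agrees on $H_a$ with an element of $\mathcal A$. Hence $\mu(w)=1$ and $\Phi(\mu)=\mu(wv)$. By (3) we have $\dim\mathcal N_a\le h$, and expanding $w$ in a basis gives (1). ∎

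## Appendix C: Proofs From Section 4.3

Until the last step, all measures in this appendix are nonzero, positive and finitely supported. For a finite-dimensional function space with basis $F$, the **moment cone** is the convex cone $\mathcal C=\{\mu(F)\}$.

We will use the following observation twice. Suppose that $\Psi(\mu)$ depends only on $\mu(F)$ and is analytic in the weights of $\mu$. Then it is an analytic function on $\operatorname{int}\mathcal C$. Indeed, choose tokens $z_i$ such that the $F(z_i)$ form a basis. Every interior point can be written as $\mu(F)+\varepsilon\sum_iF(z_i)$ with $\varepsilon>0$, and the weights of the $z_i$ serve as local coordinates. Conversely, every point of this form is interior.

**Lemma 16.** In the setting of Section 4.1, suppose that $\mathcal G$ consists of analytic functions and that $\dim\mathcal G<n(n+3)/2$.

(a) For some regular $a$, the map $f\mapsto w_f$ is injective on $\mathcal K_a$, and $\dim\mathcal N_a<n$.

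(b) Let $\Psi(\mu)$ depend only on the $\mathcal G$-moments of $\mu$ and be analytic in the weights, including at zero weights. If $\Psi$ vanishes over every hyperplane, then $\Psi\equiv0$.

*Proof.* (a) By (2) with $j=n$, every regular $a$ has $\dim\mathcal N_a<n$. Define

$$\mathcal K_a^{(2)}=\{f\in\mathcal K_a:(\partial_tf)\circ\iota_a=0\},$$

and suppose that this space is nonzero for all regular $a$.

Its dimension is upper semicontinuous in $a$, so it is constant near a point where it is minimal. This constant is positive, because regular points are dense. Near that point, $\mathcal K^{(2)}_a$ is the kernel of a finite matrix of constant rank that is analytic in $a$. It therefore has a nowhere vanishing local analytic section $a\mapsto f_a$.

Factor $f_a(y,t)=(t-a(y))^o\,U(a,y,t)$, with $U$ analytic and $o\ge2$ maximal. There is a regular $a$ for which $u(y):=U(a,y,a(y))$ is not identically zero. Differentiate $f_a$ in $a$, once in a direction $b\in\mathcal A$ and $o-2$ times in the direction of the constant function $1$. The result belongs to $\mathcal G$ and equals

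$$(-1)^{o-1}\,o!\;b(y)\,u(y)\,(t-a(y))+O\big((t-a(y))^2\big).$$

Thus $u\mathcal A\subset\mathcal N_a$, which contradicts $\dim\mathcal N_a<n$.

(b) Take $a$ from (a), and put $c=\dim\mathcal N_a$. Choose $y_1,\dots,y_c$ at which evaluation is injective on $\mathcal N_a$. After a small perturbation, their value coordinates are affinely independent. For $\mu=\sum_i\delta_{y_i}$, the linear map

$$\mathcal N_a\to\mathcal A^*,\qquad w\mapsto\big(b\mapsto\mu(wb)\big)$$

is then injective. It remains injective after we add small atoms at finitely many points where evaluation is injective on $\mathcal R_a$. Write the resulting measure as $\mu=\sum_i\lambda_i\delta_{y_i}$.

Consider the map $(\lambda',a')\mapsto\sum_i\lambda_i'F(\iota_{a'}y_i)$ near $(\lambda,a)$. Suppose that $f\in\mathcal G$ annihilates the image of its differential. Varying the weights shows that $f\in\mathcal K_a$. Varying $a'$ shows that $\mu(w_fb)=0$ for all $b$. Hence $w_f=0$, and so $f=0$.

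The map is therefore a submersion, and the moments of measures over hyperplanes contain an open set. By the identity theorem, $\Psi=0$ on the connected set $\operatorname{int}\mathcal C$. For arbitrary $\mu$, apply this to $\mu+\varepsilon\sum_i\delta_{z_i}$ and let $\varepsilon\to0$. ∎

For an analytic layer, define the **influence function**

$$I_\mu(x)=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0^+}\Phi(\mu+\varepsilon\delta_x).$$

It is jointly analytic in $x$ and in the atoms and weights of $\mu$. We write $\ell'$ for the linear part of $\ell\in\mathrm{Aff}$.

**Lemma 17.** Let $\Phi$ be an analytic averaging layer of finite memory.

(a) The components of every $I_\mu$ lie in $\mathcal F$, and $\mathcal F$ consists of analytic functions.

(b) If $\mu$ lies over a proper flat, there is a unique analytic function $w_\mu$ on $E$ such that $\ell'(I_\mu)=w_\mu\ell$ for every $\ell\in\mathrm{Aff}$ vanishing on $\operatorname{supp}\mu$. It satisfies

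$$\mu(w_\mu b)=b(\Phi(\mu))\qquad\text{for all }b\in\mathrm{Aff}. \tag{6}$$

*Proof.* (a) If $\mu(F)\in\operatorname{int}\mathcal C$, then $I_\mu=Dg(\mu(F))F$, whose components lie in $\mathcal F$. For general $\mu$, add $\varepsilon\sum_i\delta_{z_i}$ and let $\varepsilon\to0$.

Suppose that a signed measure $\sigma$ on $\{z_i\}$ annihilates $1$ and all influence functions. For finitely supported $\rho$, the function $s\mapsto\Phi(\rho+s\sigma^++(1-s)\sigma^-)$ has derivative zero. By continuity in $\rho$ we get $\sigma^+\sim\sigma^-$, and so $\sigma=0$. Thus $1$ and the components of the influence functions span $\mathcal F$, and these functions are analytic.

For $\mu=\sum_i\lambda_i\delta_{x_i}$ with interior moments, the chain rule now gives

$$D_{x_i}\Phi(\mu)=\lambda_i\,(DI_\mu)(x_i). \tag{7}$$

The same limiting argument extends (7) to every $\mu$.

(b) Let $A$ be the affine hull of the values of $\mu$, and let $\ell\ne0$ vanish on $A$. By the averaging property, $\ell'(I_\mu)$ vanishes on $\{\ell=0\}$. So $\ell'(I_\mu)/\ell$ is analytic on $E$.

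Fix $p\in A$. For $x=(k,v)$, the averaging property also shows that $I_\mu(x)$ is a multiple of $v-p$ plus a vector parallel to $A$. Where $\ell(v)\ne0$, the quotient equals the coefficient of $v-p$. It is therefore independent of $\ell$, and we call it $w_\mu$.

Choose $u\in\mathbb R^d$ with $\ell'(u)=1$, and let $b\in\mathrm{Aff}$ satisfy $b'(u)=0$. Move each value $v_i$ to $v_i+\varepsilon b(v_i)u$. The new measure $\mu_\varepsilon$ lies over $\{\ell=\varepsilon b\}$, so

$$\ell(\Phi(\mu_\varepsilon))=\varepsilon\,b(\Phi(\mu_\varepsilon)).$$

Differentiate at $\varepsilon=0$, using (7) and the identity $\partial_u(w_\mu\ell)=w_\mu$ on $\{\ell=0\}$. This gives (6) for such $b$. For $b=\ell$, both sides of (6) vanish. Together these functions span $\mathrm{Aff}$. ∎

*Proof of Theorem 9.* We have $\dim\mathcal F\le T(d,h)$, and

$$(d-h)(d-h+3)-2T(d,h)=(d+1)(d-4h)+2h^2>0.$$

So Lemma 16 applies to the restriction of $\mathcal F$ to $\mathbb R^{d_k}\times B$, for every flat $B$ of dimension $n\ge d-h$.

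**Step 1: heads of a flat.** For a proper flat $A$, let $\mathcal H(A)$ be the span of the $w_\mu$ with $\mu$ over $A$. It is nonzero by (6), and it increases with $A$. By Lemma 17,

$$\ell\,\mathcal H(A)\subset\mathcal F\qquad\text{whenever }\ell\in\mathrm{Aff}\text{ vanishes on }A. \tag{8}$$

In particular, it is finite-dimensional. For $1\le r\le d-1$, let $h_r$ be its largest dimension over all flats of dimension $r$.

For $P=(p_0,\dots,p_r)\in(\mathbb R^d)^{r+1}$, let $A_P$ be the affine hull of $P$. We claim that $\dim\mathcal H(A_P)=h_r$ for almost every $P$.

Take an affinely independent $P^0$ that attains $h_r$. Choose $h_r$ measures $\mu_i$ over $A_{P^0}$ and $h_r$ tokens $x_j=(k_j,v_j)$ with $v_j\notin A_{P^0}$, such that $\det[w_{\mu_i}(x_j)]\ne0$. Let $\mu_i^P$ have the same weights, keys and barycentric coordinates relative to $P$ as $\mu_i$ has relative to $P^0$. With $\omega_P=(p_1-p_0)\wedge\dots\wedge(p_r-p_0)$, the matrix with entries

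$$\big\langle\omega_P\wedge I_{\mu_i^P}(x_j),\ \omega_P\wedge(v_j-p_0)\big\rangle
=w_{\mu_i^P}(x_j)\,\big|\omega_P\wedge(v_j-p_0)\big|^2$$

is analytic in $P$, as the left side shows. Its determinant is nonzero at $P^0$, hence almost everywhere. This proves the claim.

**Step 2: $h_{d-1}\le h$.** By Lemma 16(a) and (3), some $a$ satisfies $\dim\mathcal K_a\le h$. By upper semicontinuity, this holds on an open set of $a$. By Step 1, that set contains an $a$ with $\dim\mathcal H(H_a)=h_{d-1}$. By (8), multiplication by $t-a$ embeds $\mathcal H(H_a)$ in $\mathcal K_a$.

**Step 3: the heads do not depend on the flat.** The $h+1$ integers

$$1\le h_{d-1-h}\le\dots\le h_{d-1}\le h$$

cannot all be distinct. Fix $r\in[d-1-h,\,d-2]$ with $h_r=h_{r+1}$.

For almost every $(p_0,\dots,p_{2r+1})$, Step 1 applies to each run of $r+1$ or $r+2$ consecutive points. Nested spaces of equal dimension coincide. Writing each flat by its spanning points, we get

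$$\mathcal H(p_0,\dots,p_r)=\mathcal H(p_0,\dots,p_{r+1})=\mathcal H(p_1,\dots,p_{r+1})=\dots=\mathcal H(p_{r+1},\dots,p_{2r+1}).$$

The two ends depend on disjoint sets of variables. By Fubini's theorem, there is a single space $\mathcal H$, of dimension $h'\le h$, such that $\mathcal H(A_P)=\mathcal H$ for almost every $P\in(\mathbb R^d)^{r+1}$.

Write $\hat v=(1,v)$. Since $r<d$, no nonzero vector of $\mathbb R^{d+1}$ lies in $\operatorname{span}(\hat p_0,\dots,\hat p_r)$ for almost every $P$. So the affine functions vanishing on these flats $A_P$ together span $\mathrm{Aff}$. By (8), $\mathcal H\cdot\mathrm{Aff}\subset\mathcal F$.

**Step 4: continuation to full rank.** Let $w_1,\dots,w_{h'}$ be a basis of $\mathcal H$, and set

$$\Psi(\mu)=\widehat{\Phi(\mu)}\wedge\mu(w_1\hat v)\wedge\dots\wedge\mu(w_{h'}\hat v).$$

By Step 3, $\Psi$ depends only on $\mu(F)$. By (6), it vanishes over almost every flat of dimension $r$, and by continuity over all of them. Apply Lemma 16(b) to each component of $\Psi$ on flats of dimension $n=r+1,\dots,d$ in turn. This is allowed because $r+1\ge d-h$. We conclude that $\Psi\equiv0$.

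**Step 5: the gates.** Regard $s\in\mathbb C^{M+1}$ as the linear functional on $\mathcal F\otimes\mathbb C$ with $s(f_i)=s_i$. Let $Q(s)$ be the $(d+1)\times h'$ matrix with columns $s(w_j\hat v)$, and let $\Sigma$ be the algebraic set where its rank is less than $h'$.

The set $\Sigma$ is the union, over $[w]\in\mathbb P(\mathcal H\otimes\mathbb C)$, of the subspaces $\{s:s(w\hat v)=0\}$. Each of these has codimension $d+1$. So $\Sigma$ has codimension at least $d+2-h'\ge2$.

Fix $\mu$ and put $s^0=\mu(F)$. The function

$$s\mapsto\Phi\Big(\mu+\sum_i(s_i-s_i^0)\delta_{z_i}\Big)$$

extends from the orthant $s\ge s^0$ to a holomorphic function $\tilde g$ on a ball around $s^0$. It agrees with $g$ on that orthant. By the identity theorem and continuity, it agrees with $g$ on the whole convex part of $\mathcal C$ in the ball.

By Step 4, the wedge of $(1,\tilde g(s))$ with the columns of $Q(s)$ vanishes on the orthant, hence on the ball. Off $\Sigma$, Cramer's rule gives a unique holomorphic solution $c(s)$ of

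$$Q(s)\,c(s)=(1,\tilde g(s)).$$

Riemann's second extension theorem states that a holomorphic function on the complement of an analytic set of codimension at least two extends across that set (Grauert and Remmert, 1984, Chapter 7). So $c$ extends to the whole ball, and the equation persists by continuity. The function $c$ is real at real points, since real points outside $\Sigma$ are dense among them. By uniqueness off $\Sigma$, these local solutions agree on $\mathcal C$.

At $s=s^0$ the equation is exactly (1). Finally, by Carathéodory's theorem, every compactly supported probability measure has the same $F$-moments as a finitely supported one. All terms of (1) depend only on these moments, so (1) holds for every context. ∎
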